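# Polysemanticity and Capacity for Arbitrary Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

Scherlis et al. explained polysemanticity as the outcome of allocating a limited capacity among features. In their quadratic toy model, superposition can lower the loss exactly when the input kurtosis $k$ exceeds 3. We prove a capacity law for every model that reads independent features through a $D$-dimensional linear embedding and predicts a sum of functions of those features. The computation after the embedding is unrestricted.

For dense features, the toy model's loss formula is a lower bound for all architectures once $k$ is replaced by an *effective kurtosis* $\kappa$, and no smaller number works. The largest factor by which superposition can reduce the loss is exactly $\max(1,(\kappa-1)/2)$. For sparse features we determine the optimal explained variance up to a constant, for all importances and sparsities. With Gaussian amplitudes we find the sharp constant: no architecture computes more than $(k-1)/2$ features per dimension, and the quadratic toy model attains this rate in the limit of many features.

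## 1 Introduction

A neural network can respond to more features than it has dimensions by giving the features overlapping directions. This is called superposition, and it is one cause of polysemantic neurons [1]. Since superposition obstructs interpretation, one would like to know how much of its benefit is due to the data and how much to the architecture.

Scherlis, Sachan, Jermyn, Benton and Shlegeris [2] proposed a general account. Each feature receives a capacity between 0 and 1, the capacities share a budget equal to the embedding dimension, and the loss determines how the budget is spent. They derived the loss as a function of capacity for a layer of quadratic neurons fitting a quadratic target, and found a phase transition at kurtosis 3. For other activations their evidence was numerical. They also asked which of two definitions of capacity is more useful beyond their model.

Later work has analyzed autoencoders with elementwise decoders [3, 4], linear readouts [5], and circuits for sparse Boolean tasks [6, 7]; see [8] for a survey. The lower bounds in these works depend on the form or size of the computation that follows the embedding. They leave open whether a stronger decoder could escape the capacity budget, or make superposition worthwhile for every non-Gaussian input.

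Here we allow any measurable function after the embedding. We first show that capacity still controls the loss (Section 2). The relevant notion is the second definition in [2], the leverage score, computed among the features that are currently active.

We then locate the phase transition for dense features (Section 3). It is governed by a number $\kappa$ defined by a one-dimensional variational problem. If $\kappa\le3$, no decoder benefits from superposition on any additive target. If $\kappa>3$, there is a target for which superposition helps at every compression ratio. Both cases occur arbitrarily close to the Gaussian, where $\kappa$ agrees with the kurtosis to first order.

Finally we turn to sparse features (Section 4). A feature that is active with probability $p$ costs about $p$ dimensions, and optimal allocation becomes a knapsack problem up to a constant factor. For Gaussian amplitudes we obtain the best constant and show that the quadratic model attains it.

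The closest mathematical precedent comes from the central limit theorem. Johnson and Barron [9] used Fisher information and Poincaré constants to bound how well a function of $x_1+\dots+x_N$ can approximate an additive function. Johnson [10] related the best constant in that problem to the kurtosis. In our language this is the case of one neuron with equal weights and dense features. We treat all embedding matrices, find the sharp constant over that class, and allow features with an atom at zero. Our test functions are built by integration by parts, in the spirit of [9] and of Ball, Barthe and Naor [11].

## 2 Capacity and Arbitrary Decoders

### 2.1 Definitions

The features $x_1,\dots,x_N$ are independent, with laws $\mu_i$ of finite variance. The target and the model are

$$y=\sum_i f_i(x_i),\qquad \tilde y=g(Wx)+a\cdot x .$$

Here $f_i\in L^2(\mu_i)$, and $W\in\mathbb R^{D\times N}$ has columns $w_i$, with $D\le N$. The decoder $g$ is any measurable function with $g(Wx)\in L^2$. This includes every feedforward network whose first layer has $D$ neurons.

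The term $a\cdot x$ is a skip connection, which only strengthens our lower bounds. It lets us remove the affine part of each $f_i$, so we assume

$$\mathbb E f_i=\mathbb E[x_if_i]=0,\qquad V_i:=\mathbb E f_i^2 .$$

We call $V_i$ the importance of feature $i$. Let

$$L(W)=\inf_{g,a}\mathbb E(y-\tilde y)^2,\qquad L^*=\inf_W L(W).$$

Only the row space of $W$ matters. We call $W$ *monosemantic* if this space is spanned by coordinate vectors. The best monosemantic loss $L_{\rm mono}$ is the sum of the $N-D$ smallest $V_i$.

A *test function* is a smooth function that is bounded along with all its derivatives. A law $\nu$ has *score* $s\in L^2(\nu)$ if $\mathbb E_\nu\varphi'=\mathbb E_\nu[s\varphi]$ for all test functions. Its Fisher information is then $J=\mathbb E_\nu s^2$. The *Poincaré constant* of $\mu$ is the least $c$ such that $\operatorname{Var}_\mu\varphi\le c\,\mathbb E_\mu\varphi'^2$ for all test functions.

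We assume that each feature has a smooth component: $\mu_i\ge\alpha_i\nu_i$ for some $\alpha_i\in(0,1]$ and some law $\nu_i$ with a score $s_i$. We rescale $x_i$ so that $\nu_i$ has Fisher information 1. In these units, let $R_i$ be the Poincaré constant of $\mu_i$.

Give each feature a label $e_i\sim\text{Bernoulli}(\alpha_i)$, so that the pairs $(x_i,e_i)$ are independent and $x_i\sim\nu_i$ when $e_i=1$. Let $S=\{i:e_i=1\}$. For a sparse feature with a smooth amplitude, $e_i$ can simply record whether the feature is active.

For a set $T$ of features, let $P^T$ be the orthogonal projection of $\mathbb R^T$ onto the row space of the submatrix $W_T$. The **capacity** of feature $i$ is

$$C_i=\mathbb E\,\ell_i,\qquad \ell_i=P^{S\cup\{i\}}_{ii}.$$

Since $\ell_i$ is independent of $e_i$,

$$0\le C_i\le1,\qquad \sum_i\alpha_iC_i=\mathbb E\operatorname{rank}W_S\le D. \tag{1}$$

When all $\alpha_i=1$, $C_i$ is the leverage score of $w_i$. This is the alternative capacity of [2, Appendix G].

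### 2.2 Capacity and loss

**Theorem 1.** *If the $R_i$ are finite, then for every $W$,*

$$L(W)\ \ge\ \sum_iV_i\,\frac{(1-C_i)^2}{1+4R_iC_i}\ \ge\ \sum_i V_i\big(1-(2+4R_i)C_i\big).$$

See Appendix B for the proof.

A decoder that outputs one number need not reconstruct any individual feature. Theorem 1 says that it must still pay capacity for each feature whose contribution it explains. Our lower bounds are linear in the $V_i$, so they also hold for vector-valued $f_i$, by summing over output coordinates.

## 3 Dense Features

### 3.1 The quadratic model

Take i.i.d. symmetric features with variance 1 and kurtosis $k$. The model of [2] fits $\sum_iv_ix_i^2$, with $v_i\ge0$, by $\|Wx\|^2+b$. In terms of the squared embedding lengths $n_i$ and the capacities $c_i$ used there, its loss is

$$\sum_i\big[(k-1)(n_i-v_i)^2+2n_i^2(1/c_i-1)\big].$$

It is shown in [2, Section 3 and Appendix C] that the optimal lengths and capacities are realized by a matrix. Minimizing over $n_i$, with $V_i=(k-1)v_i^2$, puts the optimal loss in the form

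$$L_{\rm quad}=\min_{c\in[0,1]^N,\ \sum c_i\le D}\ \sum_iV_i\,\Phi_k(c_i),\qquad \Phi_k(c)=\frac{2(1-c)}{2+(k-3)c}. \tag{2}$$

The function $\Phi_k$ is concave for $k<3$ and convex for $k>3$, which produces the phase transition.

### 3.2 Effective kurtosis

For a law $\mu$ with Fisher information $J$, define

$$V(\varphi)=\min_{a,b}\mathbb E(\varphi-ax-b)^2,\qquad \mathcal E(\varphi)=\frac{\operatorname{Var}\varphi'}{J}-\frac{(\mathbb E\varphi'')^2}{2J^2}.$$

Since $\mathbb E\varphi''=\mathbb E[s\varphi']$, Cauchy–Schwarz gives $\mathcal E(\varphi)\ge\operatorname{Var}(\varphi')/(2J)$. Let $\Lambda$ be the least constant such that $V(\varphi)\le\Lambda\,\mathcal E(\varphi)$ for all test functions. The **effective kurtosis** is

$$\kappa(\mu)=1+2\Lambda .$$

It is invariant under shifting and scaling. If $\mu$ has no score we set $\kappa=\infty$.

**Theorem 2.** *Suppose each $\kappa_i=\kappa(\mu_i)$ is finite, and take $\alpha_i=1$. Then for every target and every $W$,*

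$$L(W)\ \ge\ \sum_iV_i\,\Phi_{\kappa_i}(C_i).$$

This is also proved in Appendix B. The right side is the objective in (2), now serving as a lower bound for all decoders and all additive targets.

### 3.3 The phase boundary

**Theorem 3.** *Let the features be i.i.d. with a law $\mu$ that has finite moments of all orders and at least three points in its support. Then*

$$\sup\frac{L_{\rm mono}}{L^*}=\max\Big(1,\frac{\kappa-1}{2}\Big),$$

*where the supremum is over $N$, $D$ and targets with $L_{\rm mono}>0$. Moreover:*

1. *If $\kappa\le3$, then $L^*=L_{\rm mono}$ always. If $\kappa<3$ and all $V_i>0$, every optimal $W$ is monosemantic.*
2. *If $\kappa>3$, there is an $f$ such that, with all $f_i=f$ and $D=\lfloor cN\rfloor$, we have $\limsup_{N\to\infty} L^*/L_{\rm mono}<1$ for every $c\in(0,1)$.*
3. *If $\kappa<\infty$, Theorem 2 fails when $\kappa$ is replaced by any number in $(1,\kappa)$.*

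Appendix C gives the proof. The supremum is the worst-case cost of requiring a monosemantic embedding.

### 3.4 Comparison with the kurtosis

**Proposition 4.**

1. *Symmetric laws with finite fourth moment have $\kappa\ge k$.*
2. *The Gaussian, Laplace and uniform laws have $\kappa=3$, $9$ and $\infty$ respectively.*
3. *Let $\mu$ have density $1+w$ with respect to the standard Gaussian, where $w\in C^1$ and $|w|,|w'|\le\varepsilon$. Then $\kappa=k+O(\varepsilon^2)$ as $\varepsilon\to0$, uniformly in $w$.*

These calculations are in Appendix D. For example, $w=\delta(\cos x-e^{-1/2})$ gives $\kappa=3+\delta e^{-1/2}+O(\delta^2)$. So both phases are nonempty, and the Gaussian lies on their boundary.

In the setting of Section 3.1, comparing Theorem 2 with (2) gives

$$L^*\le L_{\rm quad}\le\frac{\kappa-1}{k-1}\,L^* .$$

Near the Gaussian, no architecture improves on the toy model by more than a factor $1+O(\varepsilon^2)$. For Laplace features the factor is at most $8/5$.

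Far from the Gaussian, kurtosis can predict the wrong phase. Uniform features have $k=9/5$, yet superposition can reduce their loss by an unbounded factor.

## 4 Sparse Features

### 4.1 Optimal capacity allocation

Now let $\mu_i=(1-p_i)\delta_0+p_i\rho$ with $0<p_i\le1$. Write $\Gamma^*=\operatorname{Var}y-L^*$ for the largest variance that any model can explain. Define the knapsack value

$$\mathcal K(D)=\max\Big\{\sum_iV_iC_i:\ C\in[0,1]^N,\ \sum_ip_iC_i\le D\Big\}.$$

The maximizer represents features fully, in decreasing order of $V_i/p_i$, until the budget runs out.

**Theorem 5.** *Suppose that $\rho$ has a density, that $\rho\ge\beta\nu$ for some $\beta>0$ and some law $\nu$ with Fisher information $J$, and that $\mathbb E_\rho(\varphi-\varphi(0))^2\le H\,\mathbb E_\rho\varphi'^2$ for all test functions. Then for all $N$, $D$, sparsities and targets,*

$$(1-6D^{-1/3})\,\mathcal K(D)\ \le\ \Gamma^*\ \le\ \frac{2+4HJ}{\beta}\,\mathcal K(D).$$

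The proof is in Appendix E. The first inequality needs only the density, and comes from the standard exact-recovery argument of compressed sensing, as in Wu and Verdú [12]. The second says that no other method of computing $y$ beats recovery by more than a constant factor.

The hypotheses cover the inputs used in [1] and [2]. For $\rho$ uniform on $[-1,1]$ we can take $\nu=\cos^2(\pi x/2)\,dx$, $\beta=1/2$, $J=\pi^2$ and $H=4/\pi^2$, which gives the constant 36. For $\rho$ uniform on $[0,1]$, the choice $\nu=2\sin^2(\pi x)\,dx$ gives 132.

### 4.2 Gaussian amplitudes

Take $\rho=\nu_i=\mathcal N(0,1)$ and $\alpha_i=p_i$, so that $S$ is the set of active features.

**Theorem 6.** *For every target and every $W$,*

$$\operatorname{Var}y-L(W)\ \le\ \sum_i\frac{3-p_i}{2}\,V_iC_i .$$

*If $f_i$ is odd, the factor $(3-p_i)/2$ can be replaced by 1.*

We prove this in Appendix F. Together with (1) it gives $\Gamma^*\le\frac32\mathcal K(D)$. For odd targets it gives the asymptotically exact optimum $\Gamma^*=(1-O(D^{-1/3}))\,\mathcal K(D)$, at all compression ratios.

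If all $p_i=p$, the kurtosis is $k=3/p$. If also all $V_i=V$, the theorem gives

$$\Gamma^*\le\frac{k-1}{2}\,DV. \tag{3}$$

So one dimension accounts for at most $(k-1)/2$ features' worth of variance. On the quadratic target, (2) with $c_i=D/N$ shows that the toy model explains at least

$$\frac{k-1}{2+(k-3)D/N}\,DV .$$

Hence (3) is sharp for every $p$, and **the quadratic model is asymptotically optimal among all architectures as $N/D\to\infty$.** That model is a version of the Alon–Matias–Szegedy sketch [13], so this is also an average-case optimality statement for the sketch.

For unequal importances, put $c_i=pC_i$ in (2), where $C$ maximizes the knapsack. The toy model then explains at least $\frac{3-p}{5-3p}\mathcal K(D)\ge\frac25\Gamma^*$.

## 5 Conclusions

For independent features and additive targets, the capacity budget is a property of the linear embedding, and no decoder escapes it. Whether superposition can ever help is decided by the effective kurtosis. The quadratic toy model is close to optimal in two regimes: near the Gaussian critical point, and for sparse Gaussian features when dimensions are scarce.

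We have not found the exact optimal loss for a general target at intermediate compression ratios when $\kappa>3$. Our lower bounds apply to networks with only $D$ nonlinear units, but need not be tight for them. The decoder in Appendix E is not claimed to be efficient or robust to noise. The results concern optimal models, and say nothing about which models training finds.

## Appendix A. Leverage Scores and Second Moments

Let $P=P^T$, $\ell_i=P_{ii}$ and $\bar\ell_i=1-\ell_i$. From $P^2=P$ we have $\sum_{j\ne i}P_{ij}^2=\ell_i\bar\ell_i$. Hence for all real $c_i$,

$$\sum_{i\ne j}|c_ic_j|P_{ij}^2\le\sum_ic_i^2\ell_i\bar\ell_i. \tag{4}$$

If $\ell_i\in\{0,1\}$, row $i$ of $P$ vanishes off the diagonal. Below, any resulting fraction $0/0$ is read as 0.

Put $r_{ij}=P_{ij}^2/(\bar\ell_i\bar\ell_j)$ for $i\ne j$, and $r_{ii}=1$. Since $P$ and $I-P$ are positive semidefinite, $P_{ij}^2\le\ell_i\ell_j$ and $r_{ij}\le1$. The matrix $r$ is the entrywise square of the correlation matrix of $I-P$, so it is positive semidefinite by the Schur product theorem.

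The matrix $I-P$ projects onto $\ker W_T$. Deleting feature $j$ intersects this kernel with a coordinate hyperplane, which gives

$$P^{T\setminus\{j\}}_{in}=P_{in}+\frac{P_{ij}P_{jn}}{\bar\ell_j}\qquad(i,n\ne j). \tag{5}$$

Now return to the random set $S$, with $\ell_i$ as in Section 2, and define

$$U_i=\sum_{j\in S\setminus\{i\}}P_{ij}^{S\cup\{i\}}\,s_j(x_j).$$

The pair $(\ell_i,U_i)$ is independent of $(x_i,e_i)$. Given the labels, $U_i$ has mean 0 and variance $\ell_i\bar\ell_i$.

**Lemma 7.** *Let $\xi_i$ be a mean-zero, square-integrable function of $(x_i,e_i)$, and let $\bar\xi_i=\mathbb E[\xi_i\mid e_i=1]$. With $P=P^S$,*

$$\mathbb E\Big(\sum_i\ell_i\xi_i\Big)^2=\sum_i\mathbb E\ell_i^2\,\mathbb E\xi_i^2+\mathbb E\sum_{i\ne j\in S}\bar\xi_i\bar\xi_j\,r_{ij}P_{ij}^2\ \le\ \sum_iC_i\,\mathbb E\xi_i^2, \tag{6}$$

$$\mathbb E\Big(\sum_iU_i\xi_i\Big)^2\le2\sum_iC_i\,\mathbb E\xi_i^2. \tag{7}$$

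*Proof.* Fix $i\ne j$. Let $\ell_i^0$ and $U_i^0$ be the values of $\ell_i$ and $U_i$ when $e_j$ is set to 0. Define $\ell_j^0$ and $U_j^0$ by setting $e_i=0$. These four variables do not depend on features $i$ and $j$. Averaging over feature $j$ gives $\mathbb E[\xi_i\xi_j\ell_i^0\ell_j]=0$. Averaging over feature $i$ gives $\mathbb E[\xi_i\xi_j(\ell_i-\ell_i^0)\ell_j^0]=0$. Therefore

$$\mathbb E[\xi_i\xi_j\ell_i\ell_j]=\mathbb E\big[\xi_i\xi_j(\ell_i-\ell_i^0)(\ell_j-\ell_j^0)\big],$$

and the same holds with $U$ in place of $\ell$. The product of differences vanishes unless $i,j\in S$. On that event, (5) gives

$$\ell_i-\ell_i^0=-\frac{P_{ij}^2}{\bar\ell_j},\qquad U_i-U_i^0=P_{ij}s_j-\frac{P_{ij}}{\bar\ell_j}\sum_{n\in S\setminus\{i,j\}}P_{jn}s_n .$$

The first formula proves the equality in (6). By $r_{ij}\le1$ and (4), the off-diagonal part of (6) is at most $\sum_i\alpha_i\bar\xi_i^2\,\mathbb E[\ell_i\bar\ell_i]$. The inequality follows because $\alpha_i\bar\xi_i^2\le\mathbb E\xi_i^2$.

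For (7), the diagonal terms sum to $\sum_i\mathbb E[\ell_i\bar\ell_i]\,\mathbb E\xi_i^2\le\sum_iC_i\,\mathbb E\xi_i^2$. Let $\sigma_i=\mathbb E[\xi_is_i\mid e_i=1]$. Given the labels, the $s_n$ with $n\in S$ are independent with mean 0 and variance 1. Also

$$\sum_{n\ne i,j}P_{in}P_{jn}=P_{ij}(1-\ell_i-\ell_j)=P_{ij}(\bar\ell_i\bar\ell_j-\ell_i\ell_j).$$

So the off-diagonal terms sum to

$$\mathbb E\sum_{i\ne j\in S}\Big[\sigma_i\sigma_jP_{ij}^2+\bar\xi_i\bar\xi_jP_{ij}^3-(\bar\xi_i\ell_i)(\bar\xi_j\ell_j)\,r_{ij}P_{ij}\Big].$$

We bound the first two terms by (4), using $|P_{ij}|\le1$. The matrix $(r_{ij}P_{ij})$ is positive semidefinite with diagonal $\ell_i$, so the third contributes at most $\sum_{i\in S}\bar\xi_i^2\ell_i^3$. Since $\ell\bar\ell+\ell^3\le\ell$, the total is at most $\sum_i\alpha_iC_i(\sigma_i^2+\bar\xi_i^2)$. Finally, $1$ and $s_i$ are orthonormal in $L^2(\nu_i)$, so Bessel's inequality gives $\alpha_i(\sigma_i^2+\bar\xi_i^2)\le\mathbb E\xi_i^2$. ∎

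## Appendix B. Proofs of the Capacity Laws

We construct random variables that correlate with the target but are orthogonal to every model.

**Lemma 8.** *Suppose $h_i\in L^2(\mu_i)$ satisfies*

$$\mathbb E h_i=0,\qquad \mathbb E[f_i\varphi]=\mathbb E[h_i\varphi']\quad\text{for all test functions }\varphi. \tag{8}$$

*Put $\psi_i=\bar\ell_if_i(x_i)-U_ih_i(x_i)$. Then for all real $t_i$,*

$$L(W)\ge2\sum_it_i(1-C_i)V_i-\mathbb E\Big(\sum_it_i\psi_i\Big)^2. \tag{9}$$

*Proof.* Let $G=g(Wx)$, with $g$ a test function on $\mathbb R^D$. For $T=S\cup\{i\}$, the identity $W_TP^T=W_T$ reads $\bar\ell_iw_i=\sum_{j\in S\setminus\{i\}}P^T_{ij}w_j$. Since $\partial_jG=w_j\cdot\nabla g$, the derivatives of $G$ satisfy the same relation. Apply (8) in the variable $x_i$, then this relation, then the definition of $s_j$ conditionally on the labels:

$$\mathbb E[\bar\ell_if_iG]=\mathbb E[h_i\bar\ell_i\,\partial_iG]=\mathbb E\Big[h_i\sum_{j\in S\setminus\{i\}}P^T_{ij}\,\partial_jG\Big]=\mathbb E[h_iU_iG].$$

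By density, $\psi_i$ is orthogonal to every $g(Wx)\in L^2$.

Since $f_i$ and $h_i$ have mean zero, $\psi_i$ is orthogonal to all functions of $x_j$ for $j\ne i$. Since $\mathbb EU_i=0$, we have $\mathbb E[\psi_i\,\chi(x_i)]=(1-C_i)\,\mathbb E[f_i\chi]$ for $\chi\in L^2(\mu_i)$. Thus $\psi_i$ is orthogonal to $a\cdot x$, and $\mathbb E[\psi_iy]=(1-C_i)V_i$. Now take expectations in $(y-\tilde y)^2\ge2(y-\tilde y)\psi-\psi^2$ with $\psi=\sum_it_i\psi_i$. ∎

**Proof of Theorem 1.** The Poincaré inequality extends to $\varphi-x\,\mathbb E\varphi'$ by truncating $x$. As $f_i$ is orthogonal to affine functions,

$$(\mathbb E[f_i\varphi])^2\le R_iV_i\operatorname{Var}\varphi'.$$

Riesz representation on the closure of $\{\varphi'-\mathbb E\varphi'\}$ gives an $h_i$ satisfying (8) with $\mathbb Eh_i^2\le R_iV_i$.

Write $\sum_it_i\psi_i=y_t-Z$, where

$$y_t=\sum_it_if_i,\qquad Z=\sum_it_i\ell_if_i+\sum_it_iU_ih_i .$$

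The proof of Lemma 8 gives $\mathbb E[y_tZ]=\sum_it_i^2C_iV_i$. Lemma 7, applied to the two sums in $Z$, gives $\mathbb EZ^2\le\sum_it_i^2(2+4R_i)C_iV_i$. Hence

$$\mathbb E\Big(\sum_it_i\psi_i\Big)^2\le\sum_it_i^2V_i(1+4R_iC_i).$$

Insert this in (9). The best choice $t_i=(1-C_i)/(1+4R_iC_i)$ gives the first bound of the theorem. The choice $t_i=1$ gives the second, which is therefore no larger. ∎

**Proof of Theorem 2.** Write $\kappa_i=1+2\Lambda_i$, and recall that the Fisher information is 1. On the mean-zero functions in $L^2(\mu_i)$, use the equivalent inner product

$$\langle u,v\rangle_*=\mathbb E[uv]-\tfrac12\,\mathbb E[us_i]\,\mathbb E[vs_i].$$

Then $\mathcal E(\varphi)=\|\varphi'-\mathbb E\varphi'\|_*^2$, and $(\mathbb E[f_i\varphi])^2\le V_i\,V(\varphi)\le\Lambda_iV_i\,\mathcal E(\varphi)$. So there is a $v$ with $\|v\|_*^2\le\Lambda_iV_i$ and $\mathbb E[f_i\varphi]=\langle v,\varphi'-\mathbb E\varphi'\rangle_*$. The function $h_i=v-\frac12\mathbb E[vs_i]\,s_i$ satisfies (8). With $\sigma_i=\mathbb E[h_is_i]$, expanding the square gives

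$$\mathbb Eh_i^2+\sigma_i^2=\|v\|_*^2\le\Lambda_iV_i .$$

Here $S$ contains every feature, so $P$ is deterministic and $\ell_i=C_i$. By independence and (4),

$$\begin{aligned}\mathbb E\Big(\sum_it_i\psi_i\Big)^2&=\sum_it_i^2\bar\ell_i^2V_i+\sum_{i\ne j}P_{ij}^2\big(t_i^2\,\mathbb Eh_i^2+t_it_j\sigma_i\sigma_j\big)\\&\le\sum_it_i^2V_i\,\bar\ell_i(\bar\ell_i+\Lambda_i\ell_i).\end{aligned}$$

Choose $t_i=1/(\bar\ell_i+\Lambda_i\ell_i)$ in (9). The result is $\sum_iV_i\bar\ell_i/(\bar\ell_i+\Lambda_i\ell_i)=\sum_iV_i\Phi_{\kappa_i}(C_i)$. ∎

## Appendix C. Proof of the Phase Boundary

The matching construction discards a single direction that is spread evenly over all features. The decoder estimates the missing coordinate by a version of Le Cam's one-step estimator.

For even $n$, let $u\in\mathbb R^n$ have entries $\pm n^{-1/2}$ summing to zero. Let $W_n$ be an $(n-1)\times n$ matrix with kernel $\mathbb Ru$. All its leverage scores equal $1-1/n$.

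**Lemma 9.** *Let $\mu$ be as in Theorem 3, and let $\varphi$ be a test function. For the target $\sum_{i\le n}\varphi(x_i)$ we have $\limsup_nL(W_n)\le\mathcal E(\varphi)$. If $\mu$ has no score, then $L(W_n)\to0$.*

*Proof.* Fix a test function $\tilde s$ with $\mathbb E\tilde s=0$ and $\mathbb E\tilde s'=1$. Let $b=\mathbb E\varphi''$ and

$$t=u\cdot x,\qquad A=\sum_iu_i\tilde s(x_i),\qquad B=\sum_iu_i\varphi'(x_i).$$

These have mean zero because $\sum_iu_i=0$, and each of their moments is bounded uniformly in $n$.

The decoder knows $z=x-tu$. By Taylor's theorem and the law of large numbers,

$$\begin{aligned}\hat A&:=\textstyle\sum_iu_i\tilde s(z_i)=A-t+o(1),\\ \hat B&:=\textstyle\sum_iu_i\varphi'(z_i)=B-bt+o(1),\\ F&:=\textstyle\sum_i\varphi(z_i)=\sum_i\varphi(x_i)-tB+\tfrac12bt^2+o(1).\end{aligned}$$

The Taylor remainders are $O((t^2+|t|^3)/\sqrt n)$, so each $o(1)$ holds in every $L^q$ with $q<\infty$. For the output $\tilde y=F-\hat A\hat B+\frac12b\hat A^2$, the terms containing $t$ cancel:

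$$\sum_i\varphi(x_i)-\tilde y=AB-\tfrac12bA^2+o(1).$$

A bias removes the mean of this error. Put $\tau=\mathbb E\tilde s^2$ and $c=\mathbb E[\tilde s\varphi']$. By the central limit theorem and the moment bounds, the variance of the error tends to

$$\tau\operatorname{Var}\varphi'+c^2-2b\tau c+\tfrac12b^2\tau^2. \tag{10}$$

If $\mu$ has score $s$, let $\tilde s\to s/J$ in $L^2$. This is compatible with the normalization, since $\mathbb E\tilde s'=\mathbb E[\tilde ss]$. Then $\tau\to1/J$ and $c\to b/J$, so (10) tends to $\mathcal E(\varphi)$.

If $\mu$ has no score, the functional $\chi\mapsto\mathbb E\chi'$ is unbounded in $L^2(\mu)$. We can then let $\tau\to0$, and (10) tends to 0. ∎

**Proof of Theorem 3.** If $\kappa<\infty$, then $\Phi_\kappa(C)\ge(1-C)/\max(1,\Lambda)$. By (1), $\sum_iV_i(1-C_i)\ge L_{\rm mono}$. Theorem 2 therefore gives $L_{\rm mono}\le\max(1,\Lambda)L^*$. If $\kappa<3$, the bound on $\Phi_\kappa$ is strict for $0<C<1$. When all $V_i>0$, an optimal $W$ then has all $C_i\in\{0,1\}$, so $P$ is diagonal. This proves the upper bound on the supremum and part 1.

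In Lemma 9 we have $L_{\rm mono}=V(\varphi)$, which is positive for some $\varphi$ by the assumption on the support. Taking the supremum over $\varphi$ shows that $\sup L_{\rm mono}/L^*\ge(\kappa-1)/2$, also when $\kappa=\infty$. The ratio is always at least 1, so the formula follows.

For part 2, fix $\varphi$, $n$ and $\delta>0$ such that $V(\varphi)>0$ and $L(W_n)<(1-\delta)V(\varphi)$. Let $f$ be $\varphi$ minus its affine part. Use $M=\min(\lfloor D/(n-1)\rfloor,N-D)$ disjoint copies of $W_n$, and give each remaining dimension its own feature. This leaves $N-D-M$ features unrepresented. The errors of different blocks are independent and centered, so the loss is at most $(N-D-\delta M)V(\varphi)$. Since $M$ is proportional to $N$, part 2 follows.

For part 3, suppose Theorem 2 holds with $1+2\Lambda'$ in place of $\kappa$, where $\Lambda'>0$. On $W_n$ its right side tends to $V(\varphi)/\Lambda'$. Lemma 9 gives $V(\varphi)\le\Lambda'\mathcal E(\varphi)$ for all $\varphi$, so $\Lambda'\ge\Lambda$. ∎

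## Appendix D. Computing the Effective Kurtosis

We prove Proposition 4. Throughout, $\eta_m$ denotes the orthonormal Hermite polynomials for the standard Gaussian $\gamma$.

**Part 1.** We may assume $J<\infty$ and normalize the variance to 1. By truncation, $\varphi=x^2$ is admissible in the definition of $\Lambda$. If $\mu$ has skewness $\gamma_3$, this gives

$$\Lambda\ge\Lambda_0:=\frac{V(x^2)}{\mathcal E(x^2)}=\frac{k-1-\gamma_3^2}{2-2(1-1/J)^2}. \tag{11}$$

For symmetric laws the right side is at least $(k-1)/2$.

**Part 2.** For the Gaussian and $\varphi=\sum_ma_m\eta_m$,

$$V_\gamma(\varphi)=\sum_{m\ge2}a_m^2,\qquad\mathcal E_\gamma(\varphi)=a_2^2+\sum_{m\ge3}m\,a_m^2, \tag{12}$$

so $\Lambda=1$.

The Laplace density $e^{-|x|}/2$ has $s=\operatorname{sign}x$ and $J=1$. Subtract an affine function so that $\varphi(0)=0$ and $\mathbb E\varphi'=0$. Integration by parts on each half-line gives $\mathbb E\varphi=\mathbb E[s\varphi']=:b$ and $\mathbb E\varphi^2=2\,\mathbb E[s\varphi\varphi']$. Hence

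$$4\,\mathbb E\varphi'^2-\mathbb E\varphi^2=\mathbb E(\varphi-2s\varphi')^2\ge b^2 .$$

This says $\operatorname{Var}\varphi\le4\,\mathcal E(\varphi)$, so $\Lambda\le4$. Smooth truncations of $e^{\lambda|x|}$ with $\lambda\uparrow\frac12$ approach the ratio 4.

For the uniform law, $\mathbb E\varphi'$ is a difference of endpoint values. This is unbounded in $L^2$, so there is no score.

**Part 3.** The score is $x-w'/(1+w)$, so $J=1+O(\varepsilon)$. The quantities $V(\varphi)$ and $\operatorname{Var}\varphi'$ are within factors $1\pm\varepsilon$ of their Gaussian values. Since $xw-w'$ has Gaussian mean zero,

$$\mathbb E_\mu\varphi''-\mathbb E_\gamma\varphi''=\mathbb E_\gamma[\varphi'(xw-w')]=O(\varepsilon)\sqrt{\operatorname{Var}_\gamma\varphi'} .$$

So the quadratic forms $V_\mu-V_\gamma$ and $\mathcal E_\mu-\mathcal E_\gamma$ are bounded in absolute value by $O(\varepsilon)\mathcal E_\gamma$. The variance is $1+O(\varepsilon)$, and $\gamma_3$ and $k-3$ are $O(\varepsilon)$. Thus (11) gives $\Lambda_0=(k-1)/2+O(\varepsilon^2)=1+O(\varepsilon)$.

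The form $Q=V_\mu-\Lambda_0\mathcal E_\mu$ vanishes at $\eta_2$, and differs from $V_\gamma-\mathcal E_\gamma$ by $O(\varepsilon)\mathcal E_\gamma$. Write $\varphi=a\eta_2+\chi$ with $\chi\perp\eta_2$ in $L^2(\gamma)$. By (12), for small $\varepsilon$,

$$Q(\varphi)\le O(\varepsilon)|a|\sqrt{\mathcal E_\gamma(\chi)}-\big(\tfrac23-O(\varepsilon)\big)\mathcal E_\gamma(\chi)\le O(\varepsilon^2)a^2\le O(\varepsilon^2)\,\mathcal E_\mu(\varphi).$$

Therefore $\Lambda_0\le\Lambda\le\Lambda_0+O(\varepsilon^2)$. ∎

## Appendix E. Proof of the Knapsack Law

**Upper bound in Theorem 5.** We have

$$\operatorname{Var}_{\mu_i}\varphi\le p_i\,\mathbb E_\rho(\varphi-\varphi(0))^2\le H\,\mathbb E_{\mu_i}\varphi'^2 .$$

So Theorem 1 applies with $\alpha_i=\beta p_i$ and $R_i\le HJ$. It bounds the explained variance by $(2+4HJ)\sum_iV_iC_i$. By (1), the vector $\beta C$ is feasible for the knapsack.

**Lower bound.** Let $\varepsilon=D^{-1/3}$, and assume $\varepsilon<1/6$, since otherwise there is nothing to prove. Take a knapsack maximizer for the budget $(1-\varepsilon)D-1$ with at most one fractional entry, and let $T$ be its support. Then

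$$\sum_{i\in T}p_i\le(1-\varepsilon)D,\qquad V_T:=\sum_{i\in T}V_i\ge(1-2\varepsilon)\,\mathcal K(D).$$

Set $w_i=0$ outside $T$. Choose the other columns so that any $D$ or fewer are linearly independent. Let $F$ be the event that at least $D$ features in $T$ are active.

Because $\rho$ has a density, the following holds almost surely: $Wx$ lies in the span of a set of fewer than $D$ columns from $T$ only if that set contains every active feature in $T$. The decoder can therefore detect $F$, and recover $x_T$ outside $F$. Let it output $y_T=\sum_{i\in T}f_i$ outside $F$, and 0 on $F$. The explained variance is $V_T-\mathbb E[y_T^21_F]$.

Let $M$ be the number of active features in $T$ minus its mean. Then $\operatorname{Var}M\le D$, and $M\ge\varepsilon D$ on $F$. Expanding both squares and using independence and Cauchy–Schwarz,

$$\mathbb E[y_T^2M^2]\le V_T(1+3\operatorname{Var}M)\le4DV_T .$$

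Hence $\mathbb E[y_T^21_F]\le4V_T/(\varepsilon^2D)=4\varepsilon V_T$, and $\Gamma^*\ge(1-4\varepsilon)(1-2\varepsilon)\mathcal K(D)$. ∎

## Appendix F. Proof of the Sharp Sparse Bound

We find a $Z$ such that $y-Z$ is orthogonal to every model with embedding $W$. Then $y$ and $Z$ have the same projection onto the closure of these models, so $\operatorname{Var}y-L(W)\le\mathbb EZ^2$.

**Set-up.** Write $x_i=e_iz_i$ with independent standard Gaussians $z_i$. Let $q_i=1-p_i$ and $d_i=\mathbb E f_i(z_i)$. Since $f_i$ is orthogonal to affine functions,

$$f_i(x_i)=\xi_i+e_i\sum_{m\ge2}a_{im}\eta_m(z_i),\qquad\xi_i=\frac{d_i(e_i-p_i)}{q_i},$$

$$V_i=p_i\Big(\frac{d_i^2}{q_i}+\sum_{m\ge2}a_{im}^2\Big). \tag{13}$$

If $q_i=0$ then $d_i=0$, and all terms containing $d_i$ are omitted.

Let $P=P^S$. For $i\in S$ and $m\ge1$, put

$$M_{im}=\mathbb E[\eta_m(z_i)\mid S,Pz_S]=\ell_i^{m/2}\,\eta_m\big((Pz_S)_i/\sqrt{\ell_i}\big),$$

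which is 0 when $\ell_i=0$. Given $S$, these variables have mean zero, and $\mathbb E[M_{im}M_{jn}\mid S]=\delta_{mn}P_{ij}^m$.

**Switching a feature off.** Let $G=g(Wx)$ be bounded. Fix a set $T\ni i$ with $P^T_{ii}<1$. Switching feature $i$ off has the same effect on $Wx$ as conditioning on $z_i=0$. By Bayes' rule, this conditioning multiplies the law of $Pz_T$ by the ratio of the conditional density of $z_i$ at 0, given $Pz_T$, to its unconditional density at 0. By Mehler's formula that ratio is $1+\sum_{m\ge2}\eta_m(0)M_{im}$, with convergence in $L^2$. Thus

$$\mathbb E[G\mid S=T]-\mathbb E[G\mid S=T\setminus\{i\}]=-\mathbb E\Big[G\sum_{m\ge2}\eta_m(0)M_{im}\ \Big|\ S=T\Big].$$

Multiply by $p_id_i\bar\ell_i$ and average over the other labels:

$$\mathbb E[\bar\ell_i\xi_iG]=-\mathbb E\Big[G\,e_i\sum_{m\ge2}\bar\ell_id_i\eta_m(0)M_{im}\Big].$$

Sets with $\ell_i=1$ contribute zero to both sides. It follows that $\mathbb E[yG]=\mathbb E[ZG]$, where

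$$Z=\sum_i\ell_i\xi_i+\sum_{i\in S}\sum_{m\ge2}b_{im}M_{im},\qquad b_{im}=a_{im}-\bar\ell_id_i\eta_m(0).$$

Given $S$, the variable $Z$ has no Hermite component of degree one. So $Z$, like $y$, is orthogonal to $a\cdot x$. Hence $y-Z$ is orthogonal to every model.

**The second moment.** The two parts of $Z$ are orthogonal. By (6), $\mathbb EZ^2$ is the expectation of

$$\sum_{i\in S}\frac{d_i^2\ell_i^2}{q_i}+\sum_{i\ne j\in S}d_id_j\,r_{ij}P_{ij}^2+\sum_{m\ge2}\sum_{i,j\in S}b_{im}b_{jm}P_{ij}^m. \tag{14}$$

For the middle sum we need more than $r_{ij}\le1$. Only indices with $0<\ell_i<1$ contribute. Define

$$u(\ell)=\frac{\ell(2-\ell)}{1-\ell^2},\qquad v(\ell)=\frac{\ell(1+\ell)}{(1-\ell)(2-\ell)}.$$

Both are increasing on $(0,1)$. They satisfy $u(\ell)u(1-\ell)=v(\ell)v(1-\ell)=1$ and $u(\ell)v(\ell)=(\ell/\bar\ell)^2$. We claim that

$$r_{ij}^2\le u(\ell_i)u(\ell_j).$$

If $\ell_i+\ell_j\ge1$, the right side is at least 1. Otherwise $v(\ell_i)v(\ell_j)\le1$, and the claim follows from $r_{ij}\le\ell_i\ell_j/(\bar\ell_i\bar\ell_j)$. Applying (4) with $c_i=d_i\sqrt{u(\ell_i)}$ now bounds the middle sum by

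$$\sum_{i\in S}d_i^2\,\frac{\ell_i^2(2-\ell_i)}{1+\ell_i}.$$

For the last sum in (14), use $|P_{ij}|^m\le P_{ij}^2(\ell_i\ell_j)^{(m-2)/2}$. Adding the diagonal terms to (4) bounds this sum by $\sum_{i\in S}\sum_mb_{im}^2\ell_i^{m-1}$.

Fix $i$ and drop it from the notation. By Cauchy–Schwarz,

$$b_m^2\le\Big(1+\frac q2\Big)\Big(a_m^2+\frac{2\bar\ell^2d^2\eta_m(0)^2}{q}\Big).$$

We have $\eta_m(0)=0$ for odd $m$, and $\eta_{2n}(0)^2=\binom{2n}{n}4^{-n}\le\frac12$ for $n\ge1$. Summing a geometric series gives

$$\sum_{m\ge2}2\bar\ell^2\eta_m(0)^2\ell^{m-1}\le\frac{\ell(1-\ell)}{1+\ell}.$$

Altogether, the contribution of this index to our bound on (14) is at most

$$\Big(1+\frac q2\Big)\ell\sum_ma_m^2+\frac{d^2}{q}\left[\ell^2+\frac{q\ell^2(2-\ell)}{1+\ell}+\Big(1+\frac q2\Big)\frac{\ell(1-\ell)}{1+\ell}\right].$$

The bracket equals

$$\Big(1+\frac q2\Big)\ell-\frac{\ell^2(1-\ell)(1-q)}{1+\ell}\ \le\ \Big(1+\frac q2\Big)\ell .$$

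By (13), each $i\in S$ therefore contributes at most $(1+q_i/2)\,\ell_iV_i/p_i$. Since $\mathbb E[e_i\ell_i]=p_iC_i$,

$$\mathbb EZ^2\le\sum_i\frac{3-p_i}{2}\,V_iC_i .$$

If $f_i$ is odd, then $d_i=0$ and $b_{im}=a_{im}$, so its contribution is at most $\ell_iV_i/p_i$. This proves Theorem 6. ∎
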